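# A Sharp Action-Set-Size Threshold for Learning Diverse Behaviour with Tabular Softmax ROSA

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROSA objectives of GX-Chen et al. (2026) score sets of $n$ actions under a distribution over reward functions. With $m$ equally likely one-hot rewards, $n=2$ already makes the optimal policy cover all $m$ correct actions. We determine how large $n$ must be for gradient ascent to *reach* such a policy. We study a tabular softmax policy, initially uniform on $K$ actions and trained with a small constant step size, with $m$ fixed and $K\to\infty$. When $n=\lceil c\ln K\rceil$, ROSA+Max learns exactly $\min\{m,\lceil 1/(1-e^{-1/c})\rceil\}$ correct actions in polynomial time, for all $c$ outside a discrete set. One more takes $\exp(K^{\Omega(1)})$ steps. For $m\ge3$, full coverage therefore has a sharp threshold between $n=(m-2)\ln K$ and $n=(m-1)\ln K$. The lower bound extends to monotone set functions with bounded marginal-contribution advantages. When the reward probabilities are distinct, it also holds for every batch size, including exact gradients, and every schedule of sufficiently small steps.

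## 1. Introduction

Reinforcement learning is often applied to tasks with several good answers, all of which the trained policy should be able to produce. GX-Chen et al. (2026) address this with *Randomized Objectives, Set Actions* (ROSA), which draws a reward function at random and applies a set function, such as the maximum, to the rewards of $n$ independent actions. For $m$ equally likely one-hot rewards, they prove that the uniform distribution on the correct actions is optimal. This holds for every $n\ge2$ and for a broad family of set functions. From the curvature at the optimum, they suggest choosing $2\le n<2m$.

These results describe the optimum, and it is natural to ask whether they can be upgraded to guarantees for training. There is reason to hope so. The problem has one state, and the ROSA+Max objective is concave in the policy. Moreover, $O(K\ln m)$ uniform samples from the $K$ actions suffice to find every correct one.

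We show that the upgrade holds for tabular softmax policies only when the action set is large enough. Although $n$ does not affect the optimum above, it determines how many behaviours are learned in polynomial time: **each behaviour costs about $\ln K$ actions per set.**

The contributions are as follows.

- For ROSA+Max with a uniform start, small steps and $n\approx c\ln K$, we find the number of correct actions learned in polynomial time. For distinct reward probabilities and vanishing steps, we also find the exact exponent of the waiting time for each further action (Sec. 3).
- We prove a lower bound for monotone set functions with the marginal-contribution estimator. Among those with bounded advantages, none has a smaller threshold than the maximum. At fixed $n$ and step size, strictly increasing ones learn at most one correct action in $e^{\Omega(K)}$ steps (Sec. 4).
- We show that, for distinct reward probabilities, larger batches and smaller steps cannot replace larger action sets (Sec. 4).

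All proofs are in Appendix A.

## 2. Background

We use the setting of the theoretical analysis of GX-Chen et al. (2026). There is one state and a finite action space. Actions $1,\dots,m$ are *correct*, where $m\ge2$, and the others are *wrong*. The reward function $r_i(y)=\mathbf 1_{[y=i]}$ has probability $\alpha_i$, with $\alpha_1\ge\dots\ge\alpha_m>0$. For a policy $\pi$, write $p_i=\pi(i)$ and $q=1-\sum_{i=1}^m p_i$.

Let $S_i$ count the occurrences of $i$ among $n\ge2$ independent samples from $\pi$. On binary rewards, a set function reduces to a function $\tilde f$ of the success count, and the ROSA objective is
$$\mathcal J(\pi)=\sum_{i=1}^m\alpha_i\,\mathbb E\big[\tilde f(S_i)\big].$$
Put $h(s)=\tilde f(s+1)-\tilde f(s)$. We call the set function *monotone* if $h\ge0$ and $h(0)>0$, and we scale it so that $h(0)=1$. Define
$$\psi(p)=\mathbb E\big[h(\mathrm{Binom}(n-1,p))\big]\ \ge\ (1-p)^{n-1}.$$
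ROSA+Max has $h(s)=\mathbf 1_{[s=0]}$ and attains equality.

### 2.1 Training with policy gradients

The policy is $\pi_t=\mathrm{softmax}(\theta_t)$, with one logit per action. We use the gradient estimator of GX-Chen et al. (2026, Appendix A.1), with the baseline that replaces a sample's own reward by zero. Each sample's advantage is then its marginal contribution. With step size $\eta_t$ and standard basis vectors $e_i$, the update is
$$\theta_{t+1}=\theta_t+\sum_{i=1}^m X_{i,t}\,(e_i-\pi_t),\qquad X_{i,t}=\eta_t\,\alpha_i\,S_i\,h(S_i-1),\tag{1}$$
where $X_{i,t}=0$ if $S_i=0$. For the maximum, $X_{i,t}=\eta_t\alpha_i\mathbf 1_{[S_i=1]}$, and (1) is their Algorithm 1 with plain gradient ascent as the optimizer.

With *batch size* $N$, each $X_{i,t}$ is averaged over $N$ independent action sets. The case $N=\infty$ means the exact gradient. In all cases, writing $\mathbb E_t$ for expectation given the past,
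$$\mathbb E_t[X_{i,t}]=\eta_t\,\alpha_i\,n\,p_{i,t}\,\psi(p_{i,t}).\tag{2}$$

Let $p_{(k),t}$ be the $k$-th largest of $p_{1,t},\dots,p_{m,t}$. For a fixed tolerance $\varepsilon\in(0,1/2]$, the time to *learn $k$ correct actions* is
$$T_k=\min\{t:\ p_{(k),t}\ge(1-\varepsilon)/m\}.$$
At time $T_m$, the policy is within total variation distance $\varepsilon$ of the uniform distribution on the correct actions. This distribution is the ROSA+Max optimum for equal weights. For any fixed weights, it is the limit of the optimum as $n\to\infty$ (GX-Chen et al., 2026, Secs. 3.2 and 4.2).

## 3. Counting the behaviours that ROSA+Max learns

Throughout this section the set function is the maximum, the initial policy is uniform on $K$ actions, and the step size $\eta$ is constant during training.

We start with some intuition, which the proofs do not rely on. Suppose $k$ correct actions share most of the mass. They produce an update whenever one of them appears exactly once in the set, which happens at a rate of about $n(1-1/k)^{n-1}$. Each such update raises their total logit by an amount of order $q$. Meanwhile, a missing correct action is sampled at a rate of about $nq/K$. By the time it is seen, the leaders have gained a logit advantage of order
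$$K(1-1/k)^{n-1},$$
and the elapsed time is exponential in this advantage.

### 3.1 Theoretical analysis of the learning time

For $n=\lceil c\ln K\rceil$, the quantity above is of order $K^{a_k}$, where
$$a_k=1+c\ln(1-1/k),\qquad a_1=-\infty .$$
The exponent is positive exactly when $k>1/(1-e^{-1/c})$.

**Theorem 3.1. Number of behaviours learned in polynomial time.** *Fix $m,\alpha,\varepsilon$ and $c>0$ such that $1/(1-e^{-1/c})$ is not an integer. Let*
$$n=\lceil c\ln K\rceil,\qquad \kappa=\Big\lceil \frac1{1-e^{-1/c}}\Big\rceil .$$
*There is $\eta_0>0$ such that, for $N=1$ and every fixed $\eta\in(0,\eta_0]$, each of the following holds with probability tending to one as $K\to\infty$.*

1. *$T_{\min\{\kappa,m\}}\le K^{6m+c+2}$.*
2. *If $\kappa<m$ and $a\in(0,a_\kappa)$ is fixed, then $p_{(\kappa+1),t}\le(\ln K)/K$ for all $t\le\exp(K^a)$.*

Since $c<\kappa<c+2$, the number of behaviours learned is about $n/\ln K$, up to the maximum of $m$. The other correct actions gain at most a logarithmic factor over their initial probability.

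When the weights are distinct and the step size vanishes, we obtain the exponent of every waiting time.

**Theorem 3.2. Exact waiting-time exponents.** *Fix $m,\varepsilon$, $c>0$ and $\alpha_1>\dots>\alpha_m$. Let $n=\lceil c\ln K\rceil$, and let $\eta=\eta(K)\to0$ with $1/\eta\le K^{O(1)}$. For any batch sizes $N=N(K)\le\infty$ and every $1\le k<m$,*
$$\frac{\ln\ln T_{k+1}}{\ln K}\ \longrightarrow\ \max\{a_k,0\}\qquad\text{in probability.}$$

The upper bounds in both theorems come from the next result, which holds for all sufficiently large $n$.

**Proposition 3.3. Upper bound for ROSA+Max.** *Given $m,\alpha,\varepsilon$, there are $n_0,K_0$ and $\eta_0>0$ with the following property. For each $\delta\in(0,1)$ there is $C$ such that, for all $n\ge n_0$, $K\ge K_0$, $0<\eta\le\eta_0$, $N\le\infty$ and $1\le k<m$, with probability at least $1-\delta$,*
$$T_{k+1}\le\frac{2^nK^{6m+1}}{\eta}\exp\big(C(1+K\tilde\beta_k)\big).$$
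*Here $\tilde\beta_1=0$, and $\tilde\beta_k=\big(1-\frac{1-\varepsilon}k\big)^{n-1}$ for $k\ge2$.*

### 3.2 Consequences for the action set size

For $m\ge3$, Theorem 3.1 places the threshold for learning all correct actions at
$$n=c^*\ln K,\qquad c^*=\frac1{\ln\frac{m-1}{m-2}}\in(m-2,\,m-1).$$
For large $K$, the whole range $2\le n<2m$ lies below this threshold. That range gives good curvature near the optimum, but training takes exponentially long to get there.

Specifically, fix any $n$ and $\eta$, and take $N=1$. Theorem 4.1 below shows that, with probability arbitrarily close to one, at most two correct actions are learned in $e^{\Omega(K)}$ steps. For fixed $n\ge n_0$ and $\eta\le\eta_0$, Proposition 3.3 shows that this is tight: $T_2$ is polynomial in $K$, and $\ln T_3$ is of order $K$ in probability.

## 4. A lower bound for general set functions, batches and step sizes

One might try to avoid the threshold by changing the set function or by reducing the gradient noise. The relevant quantity for a general set function is
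$$\beta_k=\min_{0\le p\le1/k}\psi(p).$$
We call a monotone set function *$B$-bounded* if $s\,h(s-1)\le B$ for $1\le s\le n$. This bounds the total advantage that one reward function assigns to a set. The maximum is $1$-bounded for every $n$.

We call an initial policy *$K$-diffuse* if every action has probability at most $1/K$ and every correct action has probability at least $1/K^2$. The uniform policy on $K$ actions is an example.

**Theorem 4.1. Lower bound for monotone set functions.** *Fix $m,\alpha$, $1\le k<m$, $B\ge1$ and $\delta\in(0,1)$. Consider either of the following settings.*

- *(a) The initial policy is $K$-diffuse, $N=1$, and the step size is any constant $\eta>0$.*
- *(b) The initial policy is uniform on $K$ actions, $\alpha_k>\alpha_{k+1}$, and $N\le\infty$ is arbitrary. The step sizes form any deterministic sequence in $[0,\eta_0]$, for a suitable $\eta_0=\eta_0(m,\alpha,B,\delta)>0$.*

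*There are $\gamma,M>0$, depending only on $m,\alpha,B,\delta$, and on $\eta$ in (a), such that the following holds. For all $n,K\ge2$ and every $B$-bounded monotone set function with $K\beta_k\ge M(n+\ln K)$,*
$$\mathbb P\Big(p_{(k+1),t}\le \frac MK\ \text{ for all }t\le e^{\gamma K\beta_k}\Big)\ge1-\delta .$$

On this event, the policy's expected best-of-$n'$ reward is at most $\alpha_1+\dots+\alpha_k+n'M/K$. A test-time budget of $n'=o(K)$ therefore does not recover the missing behaviours. Part (b) assumes a gap between weights because exact gradients keep equally weighted actions tied.

**The maximum has the best threshold.** Every monotone set function has $\beta_k\ge(1-1/k)^{n-1}$. Part 2 of Theorem 3.1 therefore holds for every family of monotone set functions with $B$ independent of $n$. None of them learns more correct actions in polynomial time than ROSA+Max does.

**Strictly increasing set functions stall after one behaviour.** Fix $n$ and a strictly increasing $\tilde f$. Then $\beta_1\ge\min_s h(s)>0$. In either setting, with $k=1$, at most one correct action exceeds probability $M/K$ for $e^{\Omega(K)}$ steps. This covers the strictly increasing, strictly concave family of GX-Chen et al. (2026, Sec. 4.1), including their softmax set function. Their implementation of that function uses a different baseline, so for that implementation our result covers only the exact-gradient case.

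**Logarithmic set functions stall even with large sets.** The choice $h(s)=1/(s+1)$ applies the basic estimator of Tajwar et al. (2026) to each reward function. It has $B=1$ and $\beta_1=1/n$. In either setting, it learns at most one correct action in $e^{\Omega(K/n)}$ steps whenever $n=o(\sqrt K)$.

## 5. Related work

**Objectives over action sets.** ROSA+Max coincides in the bandit setting with ReMax (Koyamada et al., 2024; Nishimori et al., 2026), and its gradient estimator extends that of Tang et al. (2025). The gradient formula behind (2) appears in GX-Chen et al. (2026), and Davis and Recht (2025) study such polynomial weights for a single reward. Recent work on max@$k$ treats estimator variance (Takashiro et al., 2026) and statistical complexity (Poiani et al., 2026). We are not aware of an earlier result relating the set size to the number of behaviours learned in polynomial time.

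**Slow softmax policy gradients.** For the ordinary bandit objective, exact gradient ascent from the uniform policy converges in polynomial time (Mei et al., 2020a). It can be slow from a poor initialization (Mei et al., 2020b), and can take exponential time in Markov decision processes (Li et al., 2021).

The closest lower bound is that of Lattimore (2026). In a diffusion approximation, he shows that noise can pick a winner between two nearly tied arms, causing linear regret with only logarithmically many arms. The mechanism there, in which many bad arms feed the winner's logit, also drives our lower bound. Exponential potentials in the logits are used by Lattimore (2026) and Baudry et al. (2025). Our repeated-trial argument is in the spirit of monopoly results for reinforced urns (Davis, 1990).

The new point here is the effect of a set objective, which pushes back against any single winner. We quantify how many winners it can sustain, with matching bounds for the discrete algorithm.

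## 6. Conclusion

For tabular softmax policies and one-hot rewards, the reward distribution determines which behaviours ROSA asks for, while the action set size limits how many are learned in polynomial time. ROSA+Max needs about $\ln K$ actions per behaviour, and bounded monotone set functions cannot improve on this under update (1).

The results are asymptotic in $K$ with $m$ fixed, and we have not optimized the constants or the polynomial degree. They do not cover Adam, natural gradients, regularization or shared neural parameters, so they do not contradict the experiments of GX-Chen et al. (2026). Whether a similar threshold appears in those settings remains open.

---

# APPENDICES

## A. Proofs

We drop time indices when they are clear. Shift the logits so that $\theta_0(y)=\ln(K\pi_0(y))$, and write
$$Z_t=\sum_y e^{\theta_t(y)},\qquad Q_t=q_tZ_t,\qquad X_t=\sum_{i=1}^m X_{i,t},\qquad L_t=\sum_{s<t}q_sX_s .$$
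For a correct action, put $u_{i,t}=e^{-\theta_t(i)}$, so that $u_ip_i=1/Z$.

By (1), the sum of the correct logits has risen by exactly $L_t$ at time $t$. Each wrong logit is non-increasing, and their sum has fallen by $L_t$.

### A.1 The logit budget

**Lemma A.1.** *Suppose the initial policy is $K$-diffuse, $X_{i,t}\ge0$ and $X_t\le b$. Along every sample path,*
$$K-m-L_t\le Q_t\le K,\qquad q_t\le K^2e^{-L_t/m},\qquad L_t\le m\ln(1+e^bK^2t).$$

*Proof.* Initially $K-m\le Q_0\le K$. The wrong logits remain in $(-\infty,0]$, where the exponential is $1$-Lipschitz. This gives the first claim.

The mean correct logit is at least $L_t/m-\ln K$, so $Z_t\ge e^{L_t/m}/K$. This gives the second claim.

Finally, convexity gives $e^{qb}-1\le qe^b$. Hence
$$e^{L_{t+1}/m}-e^{L_t/m}\le e^{L_t/m}q_te^b\le K^2e^b,$$
and summing gives the third claim. ∎

For Theorem 4.1, write $\beta=\beta_k\le1$. Take $b=\eta B$ in setting (a). In setting (b), take $b=1$ and require $\eta_0B\le1$. Define
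$$H=\lfloor e^{\gamma K\beta}\rfloor,\qquad \ell=m\ln(1+e^bK^2H),\qquad \zeta=\frac{n+\ell}{K\beta}.$$
The assumption $K\beta\ge M(n+\ln K)$ implies
$$\zeta\le m\gamma+m(3+b)/M.$$
We can therefore make $\zeta$ smaller than any prescribed constant by choosing $\gamma$ small and $M$ large.

Each of $1/K$, $n/K$ and $\ell/K$ is at most $\zeta$. We always take $\zeta\le1/(4m)$. Lemma A.1 then gives, along every path,
$$Z_t\ge Q_t\ge K/2\quad(t\le H),\qquad \sum_{t<H}\frac{X_t}{Z_t}=\sum_{t<H}\frac{q_tX_t}{Q_t}\le\frac{2\ell}K.\tag{3}$$

Since $u_{i,t+1}=u_{i,t}e^{-X_{i,t}+p_{i,t}X_t}$, we can write
$$u_{i,t+1}=u_{i,t}-D_{i,t}+U_{i,t},\qquad D_i=u_i(1-e^{-X_i}),\qquad U_i=u_ie^{-X_i}(e^{p_iX}-1).\tag{4}$$
Here $D_i\ge e^{-b}u_iX_i$ and $0\le U_i\le e^bX/Z$. By (3) and the positivity of $u_{i,H}$,
$$\sum_{t<H}U_{i,t}\le\frac{2e^b\ell}K,\qquad \sum_{t=s}^{H-1}D_{i,t}\le u_{i,s}+\frac{2e^b\ell}K\quad(s\le H).\tag{5}$$

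### A.2 Exploration remaining after $k$ actions take the lead

Put $\chi_t=\eta_tn/Z_t$. This is the step size times the expected number of appearances, in one set, of an action with logit zero. The next lemma bounds its sum. It allows the sampling distribution to differ slightly from the policy, which we need for a change of measure.

**Lemma A.2.** *Fix the history up to a time $t_0\le H$ and a set $I$ of $k$ correct actions. From then on, apply (1) with samples drawn from history-dependent distributions $\tilde\pi_t$ satisfying $p_{i,t}\le\tilde\pi_t(i)\le2p_{i,t}$ for $i\in I$. Then*
$$\tilde{\mathbb E}\sum_{t=t_0}^{H-1}\chi_t\le C_0\Big(\max_{i\in I}u_{i,t_0}+\zeta\Big),$$
*where $C_0$ depends only on $m,\alpha,b$.*

*Proof.* Write $\tilde p_i=\tilde\pi(i)$. Applying (2) to the sampling distribution gives
$$\tilde{\mathbb E}_t[D_i]\ge e^{-b}u_i\eta_t\alpha_in\tilde p_i\psi(\tilde p_i)\ge e^{-b}\alpha_m\chi_t\psi(\tilde p_i).$$
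By (5), every stopping time $\sigma\in[t_0,H]$ therefore satisfies
$$\tilde{\mathbb E}\sum_{t=\sigma}^{H-1}\chi_t\psi(\tilde p_{i,t})\le\frac{2e^{2b}}{\alpha_m}\,\tilde{\mathbb E}\Big[\Big(u_{i,\sigma}+\frac\ell K\Big)\mathbf 1_{[\sigma<H]}\Big].\tag{6}$$

Let $\sigma_i$ be the first time in $[t_0,H)$ at which $u_i<4n/K$, or $H$ if there is none. Consider a time $t\in[t_0,H)$.

- If $t<\sigma_i$ for some $i\in I$, then (3) gives $\tilde p_i\le2/(u_iZ)\le1/n$. Hence $\psi(\tilde p_i)\ge(1-1/n)^{n-1}\ge1/e$.
- Otherwise $t\ge\sigma_i$ for all $i\in I$. Some $i\in I$ has $\tilde p_i\le1/k$, and for this action $\psi(\tilde p_i)\ge\beta$.

In both cases,
$$1\le\sum_{i\in I}\psi(\tilde p_{i,t})\big(e+\beta^{-1}\mathbf 1_{[t\ge\sigma_i]}\big).$$
Multiply by $\chi_t$, sum over $t$, and apply (6) with $\sigma=t_0$ and with $\sigma=\sigma_i$. The result is
$$\tilde{\mathbb E}\sum_{t=t_0}^{H-1}\chi_t\le\frac{2ke^{2b}}{\alpha_m}\Big[e\max_{i\in I}u_{i,t_0}+\frac{e\ell}K+\frac{4n+\ell}{K\beta}\Big],$$
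which has the required form. ∎

### A.3 General set functions, lower bound with one action set per step

*Proof of Theorem 4.1(a).* We divide time into rounds. At the start $t_0$ of a round, let $I$ contain the $k$ correct actions with the largest logits, and let $F$ contain the other $m-k$. Put $\omega=\max_{j\in F}e^{\theta_{t_0}(j)}$. The round ends just after the first step that samples an action of $F$.

We claim that if $\omega\zeta\le1/(4m)$, then, given the past, no action of $F$ is sampled in steps $t_0,\dots,H-1$ with probability at least
$$c_0=\exp(-4mC_0/\eta).$$

Consider the modified process that samples from $\pi_t$ conditioned on avoiding $F$. In this process the logits in $F$ never increase, so
$$\pi_t(F)\le m\omega/Z_t\le2m\omega/K\le1/2.$$
Lemma A.2 therefore applies, and $u_{i,t_0}\le1/\omega$ for $i\in I$.

A path avoiding $F$ has original probability equal to its modified probability times $\prod_t(1-\pi_t(F))^n$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and Jensen's inequality, the probability of avoiding $F$ is
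$$\tilde{\mathbb E}\prod_{t=t_0}^{H-1}(1-\pi_t(F))^n\ \ge\ \exp\Big(-\frac{2m\omega}\eta\,\tilde{\mathbb E}\sum_{t=t_0}^{H-1}\chi_t\Big)\ \ge\ \exp\Big(-\frac{2mC_0}\eta(1+\omega\zeta)\Big)\ \ge\ c_0 .$$
This proves the claim.

Within a round, the logits in $F$ can increase only at the last step, and by at most $b$. Thus the $(k+1)$-th largest of the numbers $e^{\theta(1)},\dots,e^{\theta(m)}$ stays at most $e^b\omega$, up to and including the start of the next round. In the first round, $\omega\le1$.

Choose an integer $R$ with $(1-c_0)^R\le\delta$. Then choose $\gamma$ and $M\ge2e^{Rb}$ so that $e^{Rb}\zeta\le1/(4m)$. The claim applies to each of the first $R$ rounds, so one of them lasts until time $H$ with probability at least $1-\delta$. On this event, (3) gives $p_{(k+1),t}\le2e^{Rb}/K\le M/K$ for all $t\le H$. ∎

### A.4 General set functions, lower bound with arbitrary batches

*Proof of Theorem 4.1(b).* Here $u_{i,0}=1$. Since $b=1$, the constant $C_0$ depends only on $m$ and $\alpha$. Because $\alpha_{k+1}<\alpha_k$, we can fix $\xi\in(0,1/2)$ such that
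$$1-3\xi-\alpha_{k+1}(1+\xi)\Big[\frac{1+3\xi}{\alpha_k(1-\xi)}+\frac{6C_0\xi}\delta\Big]\ge\xi.\tag{7}$$
Choose $\eta_0$ so that $b'=\eta_0B\le\delta\xi^2/(8m)$. Choose $\gamma$ and $M\ge2/\xi$ so that $2e\zeta\le\xi$ and $2B\zeta\le\xi^2$.

*Step 1: concentration.* By (5), $\sum_{t<H}U_{i,t}\le\xi$ and $\sum_{t<H}D_{i,t}\le2$. In particular $u_i\le2$, and so $0\le D_i\le2b'$.

Up to time $H$, the martingale $\sum_{s<t}(D_{i,s}-\mathbb E_sD_{i,s})$ has second moment at most $\mathbb E\sum_{s<H}D_{i,s}^2\le4b'$. By Doob's inequality, all $m$ of these martingales stay in $[-\xi,\xi]$ with probability at least $1-4mb'/\xi^2\ge1-\delta/2$. Call this event $\mathcal E$.

Put $G_{i,t}=\alpha_i\sum_{s<t}\chi_s\psi(p_{i,s})$. Equation (2) and the inequalities $x(1-x)\le1-e^{-x}\le x$ give
$$(1-b')G_{i,t}\le\sum_{s<t}\mathbb E_sD_{i,s}\le G_{i,t}.$$
On $\mathcal E$ the middle sum is at most $3$. Hence $G_{i,t}\le6$, and the middle sum differs from $G_{i,t}$ by at most $6b'\le\xi$. By (4), on $\mathcal E$,
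$$|u_{i,t}-1+G_{i,t}|\le3\xi\qquad\text{for all } i\le m,\ t\le H.\tag{8}$$

*Step 2: the first $k$ actions take the lead.* Put $\tau_t=\sum_{s<t}\chi_s$. Let $\sigma_i$ be the first time at which $u_i<\xi$, capped at $H$. For $t<\sigma_i$, (3) gives $p_i\le2/(\xi K)$. Since $h(0)=1$ and $0\le h\le B$, it follows that
$$|\psi(p_i)-1|\le Bnp_i\le2B\zeta/\xi\le\xi .\tag{9}$$
For $i\le k$, (8) and (9) give $\alpha_k(1-\xi)\tau_{\sigma_i}\le G_{i,\sigma_i}\le1+3\xi$ on $\mathcal E$. The stopping time $t_0=\max_{i\le k}\sigma_i$ therefore satisfies
$$\tau_{t_0}\le\frac{1+3\xi}{\alpha_k(1-\xi)}\qquad\text{on }\mathcal E.$$

*Step 3: the other actions stay behind.* If $t_0<H$, then $u_{i,t_0}\le2\xi$ for every $i\le k$, because $\sum_{t<H}U_{i,t}\le\xi$. Lemma A.2 with $\tilde\pi=\pi$ gives $\mathbb E[\tau_H-\tau_{t_0}]\le3C_0\xi$. By Markov's inequality, $\tau_H-\tau_{t_0}\le6C_0\xi/\delta$ with probability at least $1-\delta/2$.

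Suppose this event and $\mathcal E$ both occur. For $j>k$, (7), (8) and (9) give
$$u_{j,\sigma_j}\ge1-3\xi-\alpha_{k+1}(1+\xi)\tau_H\ge\xi .$$
So $u_j$ does not fall below $\xi$ by time $H$. Hence $p_{j,t}\le2/(\xi K)\le M/K$ for all $j>k$ and $t\le H$. ∎

### A.5 ROSA+Max, upper bound

Write
$$\varphi(p)=n(1-p)^{n-1},\qquad w_j=\alpha_j\varphi(p_j),\qquad \varphi_*=\varphi\big(\min_{j\le m}p_j\big),\qquad d=\frac{\varepsilon}{8m},$$
$$\nu=\sum_{j=1}^m p_j^2,\qquad \Lambda=\sum_{j=1}^m p_jw_j,\qquad \Gamma=\sum_{j=1}^m p_jw_j(\nu-p_j).$$
For every batch size, $X\le\eta$ and $\mathbb E_tX_j=\eta p_jw_j$. We will use the inequality
$$\varphi(p+x)\le(1-x)^{n-1}\varphi(p)\qquad(p,x\ge0,\ p+x\le1).\tag{10}$$

The quantity $\Lambda$ governs the growth of $L$, while $\Gamma$ governs the growth of $q$. The next lemma compares them.

**Lemma A.3.** *Let $n$ be sufficiently large in terms of $m,\alpha,\varepsilon$. Suppose $q\le d$, and at most $k<m$ of the $p_j$ are at least $(1-\varepsilon)/m$. Then*
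$$\Gamma\ge\frac d2\Lambda-6(\tilde\beta_k+q)\varphi_* .$$

*Proof.* We have $\nu\ge(1-q)^2/m\ge1/(2m)\ge8d$. Take $n\ge1/d$. Let $\Lambda'$ be the part of $\Lambda$ contributed by indices with $p_j>\nu-d$. Then
$$\Gamma\ge d(\Lambda-\Lambda')-\Lambda'\ge d\Lambda-2\Lambda' .$$
It therefore suffices to prove that $\Lambda'\le d\Lambda/4+e(\tilde\beta_k+q)\varphi_*$.

*Case 1: some $p_j$ lies in $[1/n,\nu-2d]$.* This index alone gives $\Lambda\ge\alpha_m\varphi(\nu-2d)/n$. By (10), for large $n$,
$$\Lambda'\le\varphi(\nu-d)\le\frac{n(1-d)^{n-1}}{\alpha_m}\Lambda\le\frac d4\Lambda .$$

*Case 2: each $p_j$ is either small, meaning $p_j<1/n$, or large, meaning $p_j>\nu-2d$.* Only large indices contribute to $\Lambda'$. Their total mass is at least $1-q-m/n\ge1-\varepsilon/4$. If there are $l$ of them, the Cauchy–Schwarz inequality gives $\nu\ge(1-\varepsilon/2)/l$. Each large probability therefore exceeds
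$$\nu-2d\ge(1-\varepsilon)/l\ge(1-\varepsilon)/m.$$
Hence $l\le k<m$, and at least one index is small. Every small index has $\varphi(p_j)\ge n/e$, so $\varphi_*\ge n/e$.

If $k\ge2$, this gives
$$\Lambda'\le\varphi\big((1-\varepsilon)/k\big)=n\tilde\beta_k\le e\tilde\beta_k\varphi_*.$$

If $k=1$, the only large probability is $1-y$, where $y=q+\sum_{\text{small}}p_j\le1/8$. Also $\Lambda\ge\alpha_m(n/e)\sum_{\text{small}}p_j$. For large $n$,
$$\Lambda'\le ny^{n-1}\le8^{2-n}\,n\Big(q+\sum_{\text{small}}p_j\Big)\le eq\varphi_*+\frac{e\,8^{2-n}}{\alpha_m}\Lambda\le eq\varphi_*+\frac d4\Lambda .$$
This completes the proof. ∎

*Proof of Proposition 3.3.* Write $T=T_{k+1}$. If $T=\infty$, interpret $L_T$ as the increasing limit of $L_t$. Sums of drifts below are first taken to a finite time, and then extended by monotone convergence.

Choose $n_0,K_0,\eta_0$ so that Lemma A.3 applies and
$$K\ge2m,\qquad \frac1K+\eta\le\frac d4,\qquad m\Big(1-\frac\varepsilon m\Big)^{n-1}+2m\eta\le\frac{\varepsilon\alpha_m}2 .$$
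By (1) and the uniform start, all wrong actions share the same logit at all times. Let $p_0\le q$ be their common probability.

*Step 1: bounding the total exploration.* Let $v_i=q/(Kp_i)=Qu_i/K$, so that $v_{i,0}\le1$. Since $Q$ is non-increasing, $v_{i,t+1}\le v_{i,t}e^z$ with $z=p_iX-X_i$. As $|z|\le\eta\le1$,
$$e^z\le1+z+z^2\le1+z+\eta(p_iX+X_i).$$
Taking expectations,
$$\mathbb E_t[v_{i,t+1}-v_{i,t}]\le\frac{\eta q}K\big[(1+\eta)\Lambda-(1-\eta)w_i\big].$$
Put $V=\sum_iv_i$. Both $\Lambda$ and $\sum_jw_j$ are at most $\varphi_*$, so
$$\mathbb E_t[V_{t+1}-V_t]\le\frac{\eta q}K\Big[\sum_j(mp_j-1)w_j+2m\eta\varphi_*\Big].$$

Before time $T$, the smallest $p_j$ is below $(1-\varepsilon)/m$, so its term in the sum is at most $-\varepsilon\alpha_m\varphi_*$. The positive terms have $p_j>1/m$. By (10), their total is at most $m\varphi(1/m)\le m(1-\varepsilon/m)^{n-1}\varphi_*$. The bracket is therefore at most $-\varepsilon\alpha_m\varphi_*/2$. Since $V\ge0$ and $V_0\le m$,
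$$\mathbb E[W]\le C_1K,\qquad\text{where}\quad W=\sum_{t<T}\eta q_t\varphi_{*,t},\quad C_1=\frac{2m}{\varepsilon\alpha_m}.\tag{11}$$

*Step 2: bounding the growth of the logits.* In one step, every logit changes by at most $X\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\|\pi\|_2^2\ge\nu$,
$$\frac{Z_{t+1}}{Z_t}\le1+\sum_jX_j\big(p_j-\|\pi\|_2^2\big)+X^2\le1+\sum_jX_j(p_j-\nu)+\eta X .$$
Also $Q_{t+1}/Q_t=e^{-p_0X}\ge e^{-qX}$. It follows that
$$q_{t+1}-q_t\ge q_t\ln\frac{q_{t+1}}{q_t}\ge q_t\Big[\sum_jX_j(\nu-p_j)-(q_t+\eta)X\Big],$$
and hence
$$\mathbb E_t[q_{t+1}-q_t]\ge\eta q\,[\Gamma-(q+\eta)\Lambda].$$

Let $t_1$ be the first time at which $L_t\ge3m\ln K$. Then $L_{t_1\wedge T}\le3m\ln K+1$. By Lemma A.1, $q_t\le1/K$ for all $t\ge t_1$. Since $\mathbb E_t[L_{t+1}-L_t]=\eta q\Lambda$, Lemma A.3 gives, for $t_1\le t<T$,
$$\frac d4\,\mathbb E_t[L_{t+1}-L_t]\le\mathbb E_t[q_{t+1}-q_t]+6\Big(\tilde\beta_k+\frac1K\Big)\eta q_t\varphi_{*,t}.$$
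The increments of $q$ telescope to at most $1$. Summing and using (11),
$$\mathbb E[L_T-L_{t_1\wedge T}]\le\frac4d\big[1+6C_1(1+K\tilde\beta_k)\big].\tag{12}$$

*Step 3: bounding the time.* Let $x_i=\ln(p_i/p_0)$, which is initially zero. If $x_{i,t}\ge0$, then
$$x_{i,t+1}\ge x_{i,t}-X(p_i-p_0)=x_{i,t}-Xp_i(1-e^{-x_{i,t}})\ge0 .$$
So all $x_i$ remain non-negative. Their sum is $L+mL/(K-m)\le2L$. Therefore
$$q=\frac{K-m}{K-m+\sum_ie^{x_i}}\ge\frac12e^{-2L}.$$
Moreover, $\varphi_*\ge\varphi(1/2)\ge2^{1-n}$. Each term of $W$ is thus at least $\eta2^{-n}e^{-2L_T}$.

Apply Markov's inequality to (11) and (12). With probability at least $1-\delta$,
$$W\le2C_1K/\delta\qquad\text{and}\qquad L_T\le3m\ln K+C_2(1+K\tilde\beta_k),$$
where $C_2$ depends only on $m,\alpha,\varepsilon,\delta$. On this event $T\le\eta^{-1}2^ne^{2L_T}W$, which gives the stated bound. ∎

### A.6 ROSA+Max, threshold and exponents

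For the maximum with $n=\lceil c\ln K\rceil$ and $k\ge2$,
$$K\beta_k=K(1-1/k)^{n-1}\ge K^{a_k},\qquad K\tilde\beta_k=O\big(K^{a_k(\varepsilon)}\big),\tag{13}$$
where $a_k(\varepsilon)=1+c\ln\big(1-\frac{1-\varepsilon}k\big)$ tends to $a_k$ as $\varepsilon\to0$. Decreasing the tolerance can only increase the times $T_k$. We may therefore apply Proposition 3.3 with any tolerance $\varepsilon'\le\varepsilon$.

*Proof of Theorem 3.1.* Let $k=\min\{\kappa,m\}-1\ge1$, so that $a_k<0$. If $k\ge2$, choose $\varepsilon'\le\varepsilon$ with $a_k(\varepsilon')<0$. If $k=1$, take $\varepsilon'=\varepsilon$. In both cases $K\tilde\beta_k\to0$ at tolerance $\varepsilon'$.

Take $\eta_0$ from Proposition 3.3, noting that it does not depend on $\delta$. For large $K$ we have $n\ge n_0$ and $2^n\le2K^c$. Hence, for every $\delta>0$, we have $T_{k+1}=O(K^{6m+c+1})$ with probability at least $1-\delta$. This proves part 1.

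For part 2, the non-integrality assumption gives $a_\kappa>0$. Fix $\delta>0$. By (13), Theorem 4.1(a) applies with $k=\kappa$ for all large $K$. Eventually $M\le\ln K$ and $\gamma K^{a_\kappa}\ge K^a$, so the required event has probability at least $1-\delta$. Since $\delta$ is arbitrary, part 2 follows. ∎

*Proof of Theorem 3.2.* Since $\eta\to0$, the step-size conditions of Proposition 3.3 and Theorem 4.1(b) eventually hold for any fixed $\varepsilon'$ and $\delta$.

By Proposition 3.3 and $1/\eta\le K^{O(1)}$, with probability at least $1-\delta$,
$$\ln T_{k+1}=O\big(\ln K+K^{a_k(\varepsilon')}\big),$$
where the last term is absent for $k=1$. As $\varepsilon'$ and $\delta$ can be arbitrarily small, this proves the upper bound.

If $a_k>0$, then Theorem 4.1(b) and (13) give $\ln T_{k+1}\ge\gamma K^{a_k}$ with probability at least $1-\delta$ for large $K$. If $a_k\le0$, note that each step changes each logit by at most $\eta\le1$. Thus $T_{k+1}\ge3$ for large $K$, and $\ln\ln T_{k+1}\ge0$. This proves the lower bound in both cases. ∎
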